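# LARGE DEVIATIONS FOR DEPENDENCY GRAPHS WITH FEW 4-CYCLES

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Janson extended Hoeffding's inequality to bounded random variables with a dependency graph, losing a factor equal to the fractional chromatic number in the exponent. We show that a factor $O(D/\ln^2(ef))$ suffices if, after a loop is added at each vertex, every vertex has at most $D$ neighbours and starts at most $D^3/f$ closed walks of length four. For graphs of maximum degree $\Delta$ without 4-cycles, or without any other fixed bipartite subgraph, this is $O(\Delta/\ln^2\Delta)$, while the fractional chromatic number can have order $\Delta/\ln\Delta$. For Janson's notion of dependency graph, the new factor is optimal in the worst case, up to an absolute constant.

## 1. Introduction

Consider a finite sum

$$X=\sum_{\alpha\in\mathcal A}Y_\alpha \tag{1.1}$$

whose terms satisfy $a_\alpha\le Y_\alpha\le b_\alpha$ for some constants $a_\alpha<b_\alpha$. Put $N:=|\mathcal A|$ and $V:=\sum_\alpha(b_\alpha-a_\alpha)^2$. Building on Hoeffding [11], Janson [12, Theorem 2.1] proved that

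$$\mathbb P(X\ge \mathbb E X+t)\le\exp\Bigl(-\frac{2t^2}{\chi^*(\mathcal A)\,V}\Bigr),\qquad t>0, \tag{1.2}$$

where $\chi^*(\mathcal A)$ is the least weight of a fractional cover of $\mathcal A$ by sets that index independent variables. If the summands have a dependency graph $\Gamma$, then $\chi^*(\mathcal A)$ is at most the fractional chromatic number $\chi^*(\Gamma)$.

Several refinements are known. Pelekis, Ramon and Wang [13] proved a Hölder inequality for dependency graphs, which sharpens the constants in Janson's Bennett-type bound. Batzaya, Bayarmagnai and Tegshjargal [2] take higher moments into account. Zhang [16], using a stronger notion of dependency graph, covers $\mathcal A$ by induced forests instead of independent sets. For summands that are uniform on $\{-1,1\}$, the exponent that any of these bounds deduces from $\Gamma$ is at most a constant times the independence number of $\Gamma$. Under a different assumption, that the summands are functions of independent variables each of which affects at most $k$ of them, Gavinsky, Lovett, Saks and Srinivasan [10] obtain the factor $k$; see Example 4.1.

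We show that the independence number is not the limit when $\Gamma$ has few 4-cycles. Suppose for instance that $\Gamma$ has maximum degree $\Delta$ and no 4-cycle. Then $\chi^*(\Gamma)=O(\Delta/\ln\Delta)$ by Alon, Krivelevich and Sudakov [1], and this order is attained [3]. We prove that (1.2) nevertheless holds with the factor $O(\Delta/\ln^2\Delta)$, and that no smaller order works for all such graphs. For a deviation proportional to $N$, with summands in $[-1,1]$, the exponent thus has order $N\ln^2\Delta/\Delta$. This matches the order of the sharp lower bound for the logarithm of the *number* of independent sets in a triangle-free graph [6]. For somewhat smaller deviations we gain a power of $\Delta$.

The general result applies to every dependency graph, with a gain that depends on the number of 4-cycles. Our constants are large, so the gain is asymptotic. There is no gain when $\Gamma$ has cliques of size comparable to $\Delta$, as it has for complete $U$-statistics of fixed order.

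Section 2 contains the statements and Section 3 their proofs. Examples follow in Section 4, and comments on the assumptions in Section 5.

## 2. Results

**Definitions.** Let $\Gamma$ be a graph on $\mathcal A$, and let $\Gamma_\alpha$ be the set consisting of $\alpha$ and its neighbours. Put $\Delta_1:=\max_\alpha|\Gamma_\alpha|$.

- As in [12], $\Gamma$ is a *dependency graph* for $\{Y_\alpha\}$ if each $Y_\alpha$ is independent of the family $\{Y_\beta\}_{\beta\notin\Gamma_\alpha}$.
- For real $D,f\ge1$, the graph has *type* $(D,f)$ if, for every $\alpha$,

$$|\Gamma_\alpha|\le D\qquad\text{and}\qquad\sum_{\beta\in\mathcal A}|\Gamma_\alpha\cap\Gamma_\beta|^2\le D^3/f. \tag{2.1}$$

- A *fractional cover* of $\mathcal A$ is a finite family of sets $\mathcal A_j\subseteq\mathcal A$ with weights $\omega_j>0$ such that $\sum_{j:\alpha\in\mathcal A_j}\omega_j\ge1$ for all $\alpha$.

The sum in (2.1) counts the closed walks of length four from $\alpha$, when a walk may also stay where it is. The first condition in (2.1) implies

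$$\sum_\beta|\Gamma_\alpha\cap\Gamma_\beta|\le D^2, \tag{2.2}$$

so every graph has type $(\Delta_1,1)$. If $\Gamma$ has no 4-cycle, then $|\Gamma_\alpha\cap\Gamma_\beta|\le3$ for $\beta\ne\alpha$, and so $\Gamma$ has type $(\Delta_1,\max(1,\Delta_1/4))$. An induced subgraph of a graph of type $(D,f)$ has the same type.

All upper bounds below also hold for the lower tail, since they can be applied to $-X$.

**Theorem 2.1.** *There is an absolute constant $C$ with the following property. If the summands in (1.1) satisfy $a_\alpha\le Y_\alpha\le b_\alpha$ and have a dependency graph of type $(D,f)$, then*

$$\mathbb P(X\ge\mathbb EX+t)\le\exp\Bigl(-\frac{2t^2}{\kappa(D,f)\,V}\Bigr),\qquad t>0,$$

*where $\kappa(D,f):=CD/\ln^2(ef)$.*

Combining the proof with fractional covers gives a statement that contains both Theorem 2.1 and (1.2).

**Corollary 2.2.** *Let $a_\alpha\le Y_\alpha\le b_\alpha$, and let $\{(\mathcal A_j,\omega_j)\}$ be a fractional cover of $\mathcal A$. For each $j$, assume either that the variables $\{Y_\alpha\}_{\alpha\in\mathcal A_j}$ are independent and $\kappa_j=1$, or that they have a dependency graph of type $(D_j,f_j)$ and $\kappa_j=\kappa(D_j,f_j)$. Then, with $W:=\sum_j\omega_j\kappa_j$,*

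$$\mathbb P(X\ge\mathbb EX+t)\le\exp\Bigl(-\frac{2t^2}{WV}\Bigr),\qquad t>0.$$

The next result is stronger for smaller deviations, where it gives an exponent that is linear in $t$ over a long range.

**Theorem 2.3.** *There are absolute constants $c,\gamma>0$ such that, under the assumptions of Theorem 2.1 and with $b:=\max_\alpha(b_\alpha-a_\alpha)$,*

$$\mathbb P(X\ge\mathbb EX+t)\le\exp\Bigl(-\frac cD\min\Bigl\{\frac{f^\gamma t^2}{V},\ \frac{t\ln^2(ef)}{b}\Bigr\}\Bigr),\qquad t>0.$$

For expanders there is a version with explicit constants, in which the exponent depends only logarithmically on the deviation. Given $D>0$, let $A$ be the matrix with entries

$$A_{\alpha\beta}:=D^{-1}\mathbf 1\{\beta\in\Gamma_\alpha\}. \tag{2.3}$$

We write $J$ for the all-ones matrix and $\|\cdot\|$ for the operator norm on $\ell^2$.

**Theorem 2.4.** *Let $\Gamma$ be a dependency graph for $\{Y_\alpha\}$, and let $|Y_\alpha-\mathbb EY_\alpha|\le1$ for all $\alpha$. Assume that $0<D\le N/8$ and $\|A-J/N\|\le\tau$, where $0<\tau<1$. Then, for $\varepsilon>0$,*

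$$\mathbb P(X\ge\mathbb EX+\varepsilon N)\le\Bigl(\frac{3\tau^{1/7}}{\varepsilon}\Bigr)^{N\ln(1/\tau)/(7D)}.$$

Finally, we have a matching lower bound.

**Theorem 2.5.** *Let $d$ be a sufficiently large integer, let $k\ge1$ be an integer, and let $0<\varepsilon\le1$. Put $D:=k(d+1)$ and $f:=(d+1)/3$. For arbitrarily large $N$ there are $N$ variables, each uniform on $\{-1,1\}$, that have a dependency graph of type $(D,f)$ and whose sum satisfies*

$$\mathbb P(X\ge\varepsilon N)\ge\exp\bigl(-4\varepsilon N\ln^2d/D\bigr).$$

*If $k=1$, the graph is $d$-regular and has girth at least 5.*

Thus Theorem 2.1 is optimal up to the value of $C$, as the case $\varepsilon=1$ shows. For these parameters, Theorem 2.3 has the optimal order of exponent whenever $t=\varepsilon N$ and $f^{-\gamma/2}\le\varepsilon\le1$.

## 3. Proofs

Call $Y=(Y_\alpha)_{\alpha\in\mathcal A}$ *normalized* if it has dependency graph $\Gamma$, and $\mathbb EY_\alpha=0$ and $|Y_\alpha|\le1$ for all $\alpha$. Then

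$$\mathbb E\bigl(Y_\alpha\psi(Y)\bigr)=0\quad\text{if $\psi$ is bounded and does not depend on the coordinates in $\Gamma_\alpha$.} \tag{3.1}$$

In Lemmas 3.1–3.6, $Y$ is normalized, and

$$K(w):=\ln\mathbb Ee^{\langle w,Y\rangle},\qquad w\in\mathbb R^{\mathcal A}.$$

The function $K$ is convex. If $\Delta_1\le D$, then $\Gamma$ has a proper colouring with at most $D$ colours. Convexity and Hoeffding's lemma, applied to each colour class, give the known bound

$$K(w)\le\tfrac12D\|w\|_2^2. \tag{3.2}$$

Products, exponentials and absolute values of vectors are taken coordinatewise. For $y\in[-1,1]^{\mathcal A}$, we obtain $y^\alpha$ by replacing the coordinates in $\Gamma_\alpha$ by $0$, and $\sigma_\alpha y$ by changing their signs.

The first lemma is the probabilistic core of the argument. It uses (3.1) as in Stein's method for local dependence (see e.g. [5]), by comparing a function $F$ with functions $F_\alpha$ that ignore $\Gamma_\alpha$. The difficulty is that $F_\alpha(y)$ may be far larger than $F(y)$. We allow this when $F(\sigma_\alpha y)$ is larger still, and control the latter by maximizing over sign changes. The use of sign changes was suggested by the parity checks in Gallager's decoding method [9].

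**Lemma 3.1.** *Let $F$ and $F_\alpha$, $\alpha\in\mathcal A$, be positive continuous functions on $[-1,1]^{\mathcal A}$, where $F_\alpha$ does not depend on the coordinates in $\Gamma_\alpha$. Let $\mu>0$, $0<\theta<1$ and $R\ge1$. Assume that, for every $y$:*

1. *$\ln F(y)\le\mu\sum_\alpha y_\alpha$;*
2. *$|\ln F(y)-\ln F_\alpha(y)|\le\theta/2$ for all but at most $\theta N/R$ indices $\alpha$;*
3. *$F_\alpha(y)\le RF(y)+\theta F(\sigma_\alpha y)$ for all $\alpha$.*

*Then $\ln\mathbb EF(mY)\le3\mu\theta N$ for every $m\in\{-1,1\}^{\mathcal A}$.*

*Proof.* Each $mY$ is normalized, so we may assume that $\mathbb EF(mY)$ is largest for $m=(1,\dots,1)$. In particular, $\mathbb EF(\sigma_\alpha Y)\le\mathbb EF(Y)$ for all $\alpha$.

If $\alpha$ satisfies the inequality in condition 2, then $|F(y)-F_\alpha(y)|\le\theta F(y)$. For any other $\alpha$, condition 3 gives

$$|F(y)-F_\alpha(y)|\le\max\{F(y),F_\alpha(y)\}\le RF(y)+\theta F(\sigma_\alpha y).$$

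Hence

$$\sum_\alpha|F(y)-F_\alpha(y)|\le2\theta NF(y)+\theta\sum_\alpha F(\sigma_\alpha y).$$

Together with (3.1), this yields

$$\mathbb E\Bigl(F(Y)\sum_\alpha Y_\alpha\Bigr)=\sum_\alpha\mathbb E\bigl(Y_\alpha(F(Y)-F_\alpha(Y))\bigr)\le3\theta N\,\mathbb EF(Y).$$

By Jensen's inequality and condition 1,

$$\mathbb EF(Y)\,\ln\mathbb EF(Y)\le\mathbb E\bigl(F(Y)\ln F(Y)\bigr)\le3\mu\theta N\,\mathbb EF(Y).\qquad\square$$

We treat expanders first, since $F$ is then a function of $\sum_\alpha y_\alpha$ alone.

*Proof of Theorem 2.4.* After centring, $Y$ is normalized. Put

$$\theta:=\tau^{1/7},\quad\ell:=\ln(1/\theta),\quad p:=D/N\le1/8,\quad k:=\ell/p,\quad g:=1/(3\theta).$$

Let $\varphi(x):=gx$ for $x\le1/g$ and $\varphi(x):=1+\ln(gx)$ for $x\ge1/g$. This function is increasing and concave, with $\varphi'(x)=1/\max(x,1/g)$. Given $y$, put

$$x:=\frac1N\sum_\beta y_\beta,\qquad x_\alpha:=\frac1{N-D}\sum_{\beta\notin\Gamma_\alpha}y_\beta,$$

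and define $F(y):=e^{k\varphi(x)}$ and $F_\alpha(y):=e^{k\varphi(x_\alpha)}$. We check the conditions of Lemma 3.1 with $\mu=kg/N$ and $R=\theta^{-8}$. Condition 1 holds since $\varphi(x)\le gx$.

We have $x-x_\alpha=p((Ay)_\alpha-x)/(1-p)$. As $\varphi'\le g$ and $\ell\le\theta^{-1/2}$,

$$|\ln F(y)-\ln F_\alpha(y)|\le\tfrac87\ell g\,|(Ay)_\alpha-x|\le\tfrac12\theta^{-3/2}|(Ay)_\alpha-x|.$$

Moreover, $\sum_\alpha((Ay)_\alpha-x)^2\le\tau^2N=\theta^{14}N$. So $|(Ay)_\alpha-x|>\theta^{5/2}$ for at most $\theta^9N$ indices, which gives condition 2.

For condition 3, let $r:=\max(x_\alpha,1/g)$. If $x\ge x_\alpha-4pr$, then

$$\varphi(x)\ge\varphi(x_\alpha)-4pr\,\varphi'(x_\alpha-4pr)\ge\varphi(x_\alpha)-\frac{4p}{1-4p}\ge\varphi(x_\alpha)-8p,$$

and thus $F_\alpha(y)\le\theta^{-8}F(y)$. Otherwise, the mean $x'$ of the coordinates of $\sigma_\alpha y$ satisfies $x'=2(1-p)x_\alpha-x\ge x_\alpha+2pr$. Then

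$$\varphi(x')\ge\varphi(x_\alpha)+\frac{2p}{1+2p}\ge\varphi(x_\alpha)+p,$$

and thus $F_\alpha(y)\le\theta F(\sigma_\alpha y)$.

Lemma 3.1 now gives $\ln\mathbb EF(Y)\le k$. Since $\varphi(\varepsilon)\ge1+\ln(g\varepsilon)$, Markov's inequality bounds the probability in question by $(g\varepsilon)^{-k}$. $\square$

In a general graph the local averages $(Ay)_\alpha$ need not be close to one number. Observe that $\varphi(x)=\min_{s\ge0}(s+gxe^{-s})$. We shall use the same formula with a vector $s$, so that it can adapt to different parts of the graph. The bound on 4-cycles ensures that few vectors $s$ are needed.

In Lemmas 3.2–3.4, $\Gamma$ has type $(D,f)$ with $f\ge f_0$, where $f_0$ is a sufficiently large absolute constant. Implicit constants are absolute. We set

$$\theta:=f^{-1/200},\quad\ell:=\ln(1/\theta),\quad g:=\theta^{-1/2},\quad M:=\theta^{-9},\quad\tau:=\theta^{27},\quad\eta:=\theta^9/D.$$

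The matrix $A$ in (2.3) is symmetric and nonnegative, with row sums at most 1. By (2.1), each basis vector $e_\alpha$ satisfies $\|A^2e_\alpha\|_2^2\le1/(Df)$. Let $\Pi$ be the orthogonal projection onto the span of the eigenvectors of $A$ whose eigenvalues exceed $\tau$ in absolute value. Then

$$\|A(I-\Pi)\|\le\tau,\qquad\|A\Pi e_\alpha\|_2\le\tau^{-1}\|A^2e_\alpha\|_2\le\tau/\sqrt D, \tag{3.3}$$

and

$$\operatorname{rank}\Pi\le\tau^{-4}\operatorname{tr}A^4\le\theta^{92}N/D. \tag{3.4}$$

Let $\mathcal S:=\{A\lambda:\lambda\in[0,M]^{\mathcal A}\}$. This is a compact convex subset of $[0,M]^{\mathcal A}$.

**Lemma 3.2.** *There is a set $\mathcal S_0\subseteq\mathcal S$ with $0\in\mathcal S_0$ and $\ln|\mathcal S_0|\le\theta^{26}N/D$, such that every $s\in\mathcal S$ has some $s'\in\mathcal S_0$ with $\|s-s'\|_1\le2\tau MN$.*

*Proof.* Take a maximal subset $\mathcal S_0\ni0$ in which distinct elements satisfy $\|\Pi(s-s')\|_2>\tau M\sqrt N$. The projections lie in a ball of radius $M\sqrt N$, so comparing volumes gives $|\mathcal S_0|\le(3/\tau)^{\operatorname{rank}\Pi}$. The bound on the size follows from (3.4).

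By (3.3), any $s,s'\in\mathcal S$ satisfy $\|(I-\Pi)(s-s')\|_2\le\tau M\sqrt N$. By maximality, each $s\in\mathcal S$ is therefore within Euclidean distance $2\tau M\sqrt N$ of $\mathcal S_0$. Now apply the Cauchy–Schwarz inequality. $\square$

For $s\in\mathcal S$ and $y\in[-1,1]^{\mathcal A}$, define

$$G(s,y):=\sum_\beta\bigl(s_\beta+gy_\beta e^{-s_\beta}\bigr),\qquad\Phi(y):=-\frac1\eta\ln\sum_{s\in\mathcal S_0}e^{-\eta G(s,y)}.$$

Since $\eta^{-1}\ln|\mathcal S_0|\le\theta^{17}N$ and $0\in\mathcal S_0$,

$$\min_{s\in\mathcal S_0}G(s,y)-\theta^{17}N\le\Phi(y)\le\min_{s\in\mathcal S_0}G(s,y)\le g\sum_\beta y_\beta. \tag{3.5}$$

**Lemma 3.3.** *For every $m\in\{-1,1\}^{\mathcal A}$,*

$$\ln\mathbb E\exp\bigl(\ell\Phi(mY)/D\bigr)\le3\ell\theta^{1/2}N/D.$$

*Proof.* The numbers $\pi_y(s):=e^{\eta(\Phi(y)-G(s,y))}$ form a probability distribution on $\mathcal S_0$, and the gradient of $\Phi$ is $h(y):=g\sum_s\pi_y(s)e^{-s}$. Put

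$$T_\alpha(y):=\frac1D\sum_{\beta\in\Gamma_\alpha}h_\beta(y)y_\beta=g\sum_s\pi_y(s)\bigl(A(e^{-s}y)\bigr)_\alpha.$$

*Step 1: changes inside one neighbourhood.* If $y,y'\in[-1,1]^{\mathcal A}$ agree outside $\Gamma_\alpha$, then $|G(s,y)-G(s,y')|\le2gD$ for all $s$. So $|\ln(\pi_{y'}(s)/\pi_y(s))|\le4g\theta^9$, and

$$g\sum_s|\pi_y(s)-\pi_{y'}(s)|=O(g^2\theta^9)=O(\theta^8). \tag{3.6}$$

In particular, $\|h(y)-h(y')\|_\infty=O(\theta^8)$. The mean value theorem gives

$$\begin{aligned}\Phi(y)&=\Phi(y^\alpha)+DT_\alpha(y)+O(\theta^8D),\\ \Phi(\sigma_\alpha y)&=\Phi(y^\alpha)-DT_\alpha(y)+O(\theta^8D).\end{aligned} \tag{3.7}$$

*Step 2: $T_\alpha$ rarely exceeds 1 by much.* We show that, for every $y$,

$$\sum_\alpha(T_\alpha(y)-1)_+=O(\theta^8N). \tag{3.8}$$

We have $\sum_s\pi_y(s)G(s,y)=\Phi(y)+\eta^{-1}\sum_s\pi_y(s)\ln(1/\pi_y(s))$, and the last term is at most $\theta^{17}N$. Also $|G(s,y)-G(s',y)|\le2g\|s-s'\|_1$, and $g\tau M\le\theta^{17}$. By (3.5) and Lemma 3.2,

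$$\sum_s\pi_y(s)G(s,y)\le\min_{s\in\mathcal S}G(s,y)+5\theta^{17}N. \tag{3.9}$$

Let $B:=\{\alpha:T_\alpha(y)>1\}$, $s^*:=MA\mathbf 1_B\in\mathcal S$ and $\delta:=\theta^{18}$. For $s\in\mathcal S_0$, the point $s+\delta(s^*-s)$ lies in $\mathcal S$. By Taylor's formula,

$$G(s+\delta(s^*-s),y)-G(s,y)\le\delta\sum_\beta(s^*_\beta-s_\beta)(1-gy_\beta e^{-s_\beta})+\delta^2gM^2N.$$

Here $-s_\beta(1-gy_\beta e^{-s_\beta})\le gs_\beta e^{-s_\beta}\le g$. Averaging with respect to $\pi_y$ and using (3.9), we obtain

$$-5\theta^{17}N\le\delta\sum_\beta s^*_\beta\bigl(1-h_\beta(y)y_\beta\bigr)+\delta gN+\delta^2gM^2N.$$

Since $A$ is symmetric,

$$\sum_\beta s^*_\beta\bigl(1-h_\beta(y)y_\beta\bigr)=M\sum_{\alpha\in B}\bigl(|\Gamma_\alpha|/D-T_\alpha(y)\bigr)\le-M\sum_\alpha(T_\alpha(y)-1)_+.$$

The left side of (3.8) is therefore at most $\bigl(5\theta^{17}/(\delta M)+g/M+\delta gM\bigr)N\le7\theta^8N$.

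*Step 3: predicting $T_\alpha$ from outside $\Gamma_\alpha$.* Let $q_\alpha(s,y)$ be the point of $[-1,1]$ nearest to $\bigl(A\Pi(e^{-s}y^\alpha)\bigr)_\alpha$, and put

$$\bar T_\alpha(y):=g\sum_s\pi_{y^\alpha}(s)\,q_\alpha(s,y).$$

This is a continuous function of $y^\alpha$ alone. We have $\bigl(A(e^{-s}y)\bigr)_\alpha\in[-1,1]$ and $\|e^{-s}(y-y^\alpha)\|_2\le\sqrt D$. The second bound in (3.3) therefore gives

$$\bigl|\bigl(A(e^{-s}y)\bigr)_\alpha-q_\alpha(s,y)\bigr|\le\bigl|\bigl(A(I-\Pi)(e^{-s}y)\bigr)_\alpha\bigr|+\tau.$$

By the first bound in (3.3) and the Cauchy–Schwarz inequality, the sum of the right side over $\alpha$ is at most $2\tau N$. Average with respect to $\pi_y$, and use (3.6) to pass from $\pi_y$ to $\pi_{y^\alpha}$. This gives

$$\sum_\alpha|T_\alpha(y)-\bar T_\alpha(y)|\le2g\tau N+O(\theta^8N)=O(\theta^8N). \tag{3.10}$$

*Step 4: application of Lemma 3.1.* Let $\Phi_\alpha(y):=\Phi(y^\alpha)+D\min\{\bar T_\alpha(y),1\}$. Note that $|T-\min\{\bar T,1\}|\le(T-1)_++|T-\bar T|$ for all real $T,\bar T$. Thus (3.7), (3.8) and (3.10) imply

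$$\sum_\alpha|\Phi(y)-\Phi_\alpha(y)|=O(\theta^8DN). \tag{3.11}$$

Adding the two lines of (3.7), we also get

$$2\Phi_\alpha(y)\le2\Phi(y^\alpha)+2D\le\Phi(y)+\Phi(\sigma_\alpha y)+4D. \tag{3.12}$$

Take $F:=e^{\ell\Phi/D}$, $F_\alpha:=e^{\ell\Phi_\alpha/D}$, $\mu:=\ell g/D$ and $R:=\theta^{-5}$. Condition 1 of Lemma 3.1 follows from (3.5). By (3.11), the number of exceptional indices in condition 2 is $O(\ell\theta^7N)$, which is at most $\theta^6N$ when $f_0$ is large. By (3.12),

$$F_\alpha(y)\le\theta^{-2}\sqrt{F(y)F(\sigma_\alpha y)}\le\theta^{-5}F(y)+\theta F(\sigma_\alpha y),$$

which is condition 3. The conclusion of Lemma 3.1 is the required bound. $\square$

Next we pass from $\Phi$ to linear functions. We add a small exponential tilt under which $Y$ is concentrated in all the directions given by $\mathcal S_0$. This step is in the spirit of work on nonlinear large deviations: see Chatterjee and Dembo [4] for the use of small nets, and Eldan [7] for the use of small tilts.

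**Lemma 3.4.** *If $\|w\|_\infty\le\ell^2/(2D)$, then $K(w)\le\theta^{1/3}N/D$.*

*Proof.* Put $H:=D/\theta$. As $K$ is Lipschitz, the function $\zeta\mapsto K(w+\zeta)-\frac12H\|\zeta\|_2^2$ has a global maximizer $\zeta$. Let $Q$ be the probability measure with density $e^{\langle w+\zeta,Y\rangle-K(w+\zeta)}$ with respect to $\mathbb P$, and let $z:=\mathbb E_QY$. Then $z=\nabla K(w+\zeta)=H\zeta$. By maximality, for every $x\in\mathbb R^{\mathcal A}$,

$$\ln\mathbb E_Qe^{\langle x,Y-z\rangle}=K(w+\zeta+x)-K(w+\zeta)-H\langle x,\zeta\rangle\le\tfrac12H\|x\|_2^2. \tag{3.13}$$

Maximality also gives $K(w+\zeta)\ge K(w)$. Since $\langle\zeta,z\rangle=\|z\|_2^2/H\le\theta N/D$, the relative entropy $\mathcal H:=\mathbb E_Q\ln(dQ/d\mathbb P)$ satisfies

$$\mathcal H=\langle w+\zeta,z\rangle-K(w+\zeta)\le\frac{\ell^2}{2D}\|z\|_1+\frac{\theta N}D-K(w). \tag{3.14}$$

For a lower bound on $\mathcal H$, choose signs $m$ with $mz=|z|$. Then

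$$G(s,mY)=G(s,|z|)-g\langle me^{-s},z-Y\rangle.$$

As $s_\beta\ge0$ and $|z_\beta|\le1$,

$$G(s,|z|)\ge\sum_\beta|z_\beta|(s_\beta+ge^{-s_\beta})\ge\|z\|_1\ln g=\tfrac12\ell\|z\|_1.$$

By (3.13) and the standard bound for the maximum of subgaussian variables,

$$\mathbb E_Q\max_{s\in\mathcal S_0}\langle me^{-s},z-Y\rangle\le\sqrt{2HN\ln|\mathcal S_0|}\le\sqrt2\,\theta^{25/2}N.$$

With (3.5), these estimates give $\mathbb E_Q\Phi(mY)\ge\frac12\ell\|z\|_1-\theta N$. Jensen's inequality and Lemma 3.3 now yield

$$\mathcal H\ge\frac\ell D\mathbb E_Q\Phi(mY)-\ln\mathbb Ee^{\ell\Phi(mY)/D}\ge\frac{\ell^2}{2D}\|z\|_1-(\ell\theta+3\ell\theta^{1/2})\frac ND.$$

Comparing with (3.14), we find $K(w)\le(\theta+\ell\theta+3\ell\theta^{1/2})N/D\le\theta^{1/3}N/D$. $\square$

Lemma 3.4 is too weak when most coordinates of $w$ are tiny. That case has a direct treatment.

**Lemma 3.5.** *Let $\Gamma$ have type $(D,f)$, and let $\|w\|_\infty\le\rho/D$ with $\rho\le1$. Then*

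$$K(w)\le2(2\rho+f^{-1/2})^{1/2}D\|w\|_2^2.$$

*Proof.* Let $Q$ have density $e^{\langle w,Y\rangle-K(w)}$, and put $Z_\alpha:=\sum_{\beta\in\Gamma_\alpha}w_\beta Y_\beta$, so that $|Z_\alpha|\le\rho$. By (3.1), $\mathbb E_Q(Y_\alpha e^{-Z_\alpha})=0$, and $\mathbb E_Q(Y_\alpha Y_\beta e^{-Z_\alpha})=0$ for $\beta\notin\Gamma_\alpha$. Since $|1-e^{-x}|\le2|x|$ for $|x|\le1$, it follows that

$$|\mathbb E_QY_\alpha|\le2\,\mathbb E_Q|Z_\alpha|,\qquad|\mathbb E_Q(Y_\alpha Y_\beta)|\le2\rho\quad(\beta\notin\Gamma_\alpha).$$

By (2.1) and the Cauchy–Schwarz inequality, $\sum_{\beta\in\Gamma_\alpha}|\Gamma_\alpha\cap\Gamma_\beta|\le f^{-1/2}D^2$. Using also (2.2) and $2|w_\alpha w_\beta|\le w_\alpha^2+w_\beta^2$, we get

$$\sum_\alpha\mathbb E_QZ_\alpha^2=\sum_{\alpha,\beta}|\Gamma_\alpha\cap\Gamma_\beta|\,w_\alpha w_\beta\,\mathbb E_Q(Y_\alpha Y_\beta)\le(2\rho+f^{-1/2})D^2\|w\|_2^2.$$

Finally, convexity and $K(0)=0$ give

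$$K(w)\le\langle w,\mathbb E_QY\rangle\le2\|w\|_2\Bigl(\sum_\alpha\mathbb E_QZ_\alpha^2\Bigr)^{1/2}.\qquad\square$$

**Lemma 3.6.** *Let $\gamma:=1/3000$. There are absolute constants $c_1,C_1>0$ such that, if $\Gamma$ has type $(D,f)$ with any $f\ge1$ and $\|w\|_\infty\le u_0:=c_1\ln^2(ef)/D$, then*

$$K(w)\le C_1f^{-\gamma}D\|w\|_2^2.$$

*Proof.* For $f<f_0$ this follows from (3.2), if $C_1$ is large. Let $f\ge f_0$. Then $\ln(ef)\le400\ell$, so a small $c_1$ ensures that $u_0\le\ell^2/(4D)$.

Put $\rho:=\theta^{2/15}$. Write $w=w'+w''$, where $w'$ consists of the coordinates with $|w_\alpha|>\rho/D$. There are at most $D^2\|w\|_2^2/\rho^2$ of these. Applying Lemma 3.4 to the subgraph that they induce, we get

$$K(2w')\le\theta^{1/3}\rho^{-2}D\|w\|_2^2=\theta^{1/15}D\|w\|_2^2.$$

Lemma 3.5 gives

$$K(2w'')\le2(4\rho+f^{-1/2})^{1/2}D\|w\|_2^2\le5\theta^{1/15}D\|w\|_2^2.$$

It remains to note that $2K(w)\le K(2w')+K(2w'')$ and $\theta^{1/15}=f^{-\gamma}$. $\square$

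*Proof of Theorem 2.1.* Let $Y$ be normalized and $w$ arbitrary. The coordinates with $|w_\alpha|>u_0$ contribute at most $\|w\|_2^2/u_0$ to $\langle w,Y\rangle$. We apply Lemma 3.6 to the others. Since $f^{-\gamma}\ln^2(ef)$ is bounded for $f\ge1$, a large enough $C$ gives

$$K(w)\le\bigl(u_0^{-1}+C_1f^{-\gamma}D\bigr)\|w\|_2^2\le\tfrac18\kappa(D,f)\|w\|_2^2.$$

Use this for the normalized variables $(Y_\alpha-\mathbb EY_\alpha)/(b_\alpha-a_\alpha)$, with $w_\alpha=u(b_\alpha-a_\alpha)$. We obtain

$$\ln\mathbb Ee^{u(X-\mathbb EX)}\le\tfrac18\kappa(D,f)Vu^2,\qquad u\in\mathbb R. \tag{3.15}$$

Markov's inequality with $u=4t/(\kappa(D,f)V)$ completes the proof. $\square$

*Proof of Corollary 2.2.* We use Hölder's inequality, as in [13]. Put $x_\alpha:=\sum_{j:\alpha\in\mathcal A_j}\omega_j\ge1$ and

$$X_j:=\sum_{\alpha\in\mathcal A_j}\frac{Y_\alpha-\mathbb EY_\alpha}{x_\alpha},\qquad V_j:=\sum_{\alpha\in\mathcal A_j}\frac{(b_\alpha-a_\alpha)^2}{x_\alpha^2}.$$

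Then $X-\mathbb EX=\sum_j\omega_jX_j$ and $\sum_j\omega_jV_j\le V$. By Hoeffding's lemma or (3.15), $\ln\mathbb Ee^{uX_j}\le\kappa_jV_ju^2/8$. The numbers $\omega_j\kappa_j/W$ sum to 1, so

$$\ln\mathbb Ee^{u(X-\mathbb EX)}\le\sum_j\frac{\omega_j\kappa_j}W\ln\mathbb Ee^{uWX_j/\kappa_j}\le\frac{Wu^2}8\sum_j\omega_jV_j\le\frac{WVu^2}8.$$

Apply Markov's inequality with $u=4t/(WV)$. $\square$

*Proof of Theorem 2.3.* Normalize as in the proof of Theorem 2.1. By Lemma 3.6,

$$\ln\mathbb Ee^{u(X-\mathbb EX)}\le C_1f^{-\gamma}DVu^2\qquad\text{for }0\le u\le u_0/b.$$

For $u:=\min\{f^\gamma t/(2C_1DV),\,u_0/b\}$, Markov's inequality gives $\mathbb P(X\ge\mathbb EX+t)\le e^{-ut/2}$. $\square$

The lower bound uses a uniformly random independent set. Measures on independent sets are familiar as extremal examples for the Lovász local lemma; see Shearer [15] and Scott and Sokal [14]. Let $i(\Gamma)$ be the number of independent sets in $\Gamma$, the empty set included.

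**Lemma 3.7.** *Every graph $\Gamma$ is a dependency graph for some variables $Y_\alpha$, uniform on $\{-1,1\}$, with $\mathbb P(Y_\alpha=1\text{ for all }\alpha)\ge1/i(\Gamma)$.*

*Proof.* Let $\mathcal I$ be a uniformly random independent set, and let $\xi_\alpha$ be fair signs, independent of each other and of $\mathcal I$. Put $Y_\alpha:=-1$ if $\alpha\in\mathcal I$, put $Y_\alpha:=1$ if $\mathcal I\cap\Gamma_\alpha=\emptyset$, and put $Y_\alpha:=\xi_\alpha$ otherwise. If $\mathcal I=\emptyset$, then all $Y_\alpha$ equal 1.

Fix $\alpha$, and condition on $\mathcal I\setminus\{\alpha\}$ and $\{\xi_\beta\}_{\beta\ne\alpha}$. This determines $Y_\beta$ for all $\beta\notin\Gamma_\alpha$. If $\mathcal I\setminus\{\alpha\}$ meets $\Gamma_\alpha$, then $Y_\alpha=\xi_\alpha$. If not, then $Y_\alpha=-1$ exactly when $\alpha\in\mathcal I$, which has conditional probability $1/2$. In both cases $Y_\alpha$ is conditionally uniform. $\square$

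We need the following fact from Bollobás [3]. For each sufficiently large fixed $d$, a random $d$-regular graph on $n$ vertices has independence number at most $3n\ln d/d$ with probability tending to 1, and there are $d$-regular graphs of girth at least 5 that satisfy this bound. Since $\sum_{j\le xn}\binom nj\le(e/x)^{xn}$ for $0<x\le1$, a graph with this independence bound has

$$i(\Gamma)\le\exp(3n\ln^2d/d)\qquad\text{and}\qquad\chi^*(\Gamma)\ge\frac d{3\ln d}. \tag{3.16}$$

*Proof of Theorem 2.5.* Take a $d$-regular graph on $n$ vertices, of girth at least 5, that satisfies (3.16). In it, the sum in (2.1) equals $(d+1)^2+4d+d(d-1)\le3(d+1)^2$.

Form $r$ disjoint copies of this graph. On $\lceil\varepsilon r\rceil$ of them place independent copies of the family in Lemma 3.7, and on the others place independent fair signs. Now replace each vertex by a clique of $k$ vertices, all carrying its variable, and join cliques completely when their original vertices are adjacent.

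The result is a dependency graph on $N=krn$ vertices, with $|\Gamma_\alpha|=D$. The sum in (2.1) is at most $3k^3(d+1)^2=D^3/f$. The copies carrying fair signs have a nonnegative total with probability at least $1/2$. Hence

$$\mathbb P(X\ge\varepsilon N)\ge\tfrac12\exp\bigl(-3\lceil\varepsilon r\rceil n\ln^2d/d\bigr).$$

As $rn/d=(1+1/d)N/D$, the claim follows for all large $r$. $\square$

## 4. Examples

**Example 4.1** (Guessing signs)**.** Place independent fair signs $\xi_\alpha$ on the vertices of a graph $\Gamma$. Each vertex guesses its own sign, using an arbitrary function $\psi_\alpha\in\{-1,1\}$ of the signs of its neighbours. With $Y_\alpha:=\xi_\alpha\psi_\alpha$, the sum $X$ is the number of right guesses minus the number of wrong ones. Conditioning on all signs except $\xi_\alpha$ shows that $\mathbb EY_\alpha=0$ and that $\Gamma$ is a dependency graph.

Suppose that $\Gamma$ is $d$-regular, with $d\ge3$, and has no 4-cycle. Whatever the guessing rules, Theorem 2.3 gives, with an absolute $c'>0$,

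$$\mathbb P(X\ge\varepsilon N)\le\exp\bigl(-c'\varepsilon N\ln^2d/d\bigr),\qquad d^{-\gamma/2}\le\varepsilon\le1. \tag{4.1}$$

Each sign may affect $d+1$ summands, and then [10] gives an exponent of order $\varepsilon^2N/d$.

To compare with (1.2), let $d$ be odd, let $\Gamma$ have girth at least 5 and satisfy (3.16), and let each $\psi_\alpha$ be the majority of the neighbouring signs. For adjacent $\alpha$ and $\beta$,

$$\mathbb E(Y_\alpha Y_\beta)=\mathbb E(\xi_\beta\psi_\alpha)\,\mathbb E(\xi_\alpha\psi_\beta)>0.$$

Hence $\chi^*(\mathcal A)=\chi^*(\Gamma)$, and the exponent in (1.2) is $O(\varepsilon^2N\ln d/d)$. The exponent in (4.1) is larger by a factor of order at least $\varepsilon^{-1}\ln d$.

**Example 4.2** (A forbidden bipartite subgraph)**.** Fix $r\ge2$, and suppose that the dependency graph does not contain $K_{r,r}$. Let $D:=\Delta_1$ be large in terms of $r$. Fix $\alpha$, and let $n_\beta$ be the number of common neighbours of $\alpha$ and $\beta$. Any $r$ neighbours of $\alpha$ have fewer than $r$ common neighbours, so

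$$\sum_\beta\binom{n_\beta}r\le r\binom Dr.$$

With $x:=D^{r/(r+1)}$, the number of $\beta$ with $n_\beta>x$ is therefore $O_r((D/x)^r)=O_r(x)$. Every other $\beta$ has $|\Gamma_\alpha\cap\Gamma_\beta|\le x+2$. By (2.2), the sum in (2.1) is $O_r(xD^2)$, so we may take $f=c_rD^{1/(r+1)}$ with $c_r>0$.

Thus, when any fixed bipartite subgraph is excluded, (1.2) holds with the factor $O(\Delta_1/\ln^2\Delta_1)$ in place of $\chi^*(\mathcal A)$. The implicit constant depends on the excluded graph.

**Example 4.3** (Random regular graphs)**.** Let $d$ be large and fixed, and let $\Gamma$ be a random $d$-regular graph on $N\to\infty$ vertices. By Friedman's theorem [8], with probability tending to 1 all nontrivial adjacency eigenvalues are at most $2\sqrt d$ in absolute value. Fix such a graph that also satisfies (3.16).

Theorem 2.4 applies with $D=d+1$ and $\tau=3/\sqrt d$. So every normalized family with dependency graph $\Gamma$ satisfies, with an absolute $c'>0$,

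$$\mathbb P(X\ge\varepsilon N)\le\exp\bigl(-c'N\ln^2d/d\bigr),\qquad d^{-1/15}\le\varepsilon\le1.$$

By Lemma 3.7, some such family has $\mathbb P(X=N)\ge\exp(-3N\ln^2d/d)$. The worst-case exponent therefore has order $N\ln^2d/d$ throughout this range of $\varepsilon$.

## 5. Further remarks

**Remark 5.1.** Theorems 2.1, 2.3 and 2.4 remain true if the independence in the definition of a dependency graph is weakened to

$$\mathbb E\bigl(Y_\alpha\mid\{Y_\beta\}_{\beta\notin\Gamma_\alpha}\bigr)=\mathbb EY_\alpha.$$

Their proofs use only (3.1) and (3.2). The latter still holds, because the normalized variables in a colour class form a martingale difference sequence.

**Remark 5.2.** A stronger notion of dependency graph requires any two disjoint sets with no edge between them to index independent families; see [12, Remark 5.3]. Our upper bounds hold for this notion too. Theorem 2.5 is proved only for the notion in Section 2, and we make no claim of optimality for the stronger one.

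**Remark 5.3.** We have not tried to optimize $C$, $c$ or $\gamma$. We also do not know whether the factor $O(\Delta/\ln^2\Delta)$ is valid for all triangle-free dependency graphs, as the count of independent sets in [6] might suggest. Our proof needs the spectral estimates (3.3) and (3.4), which the absence of triangles does not provide.
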